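# The Communication–Distortion Tradeoff in Voting, Up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits must each voter send so that a voting rule can select, among $m$ alternatives, one whose expected social welfare is within a factor $d$ of the optimum? For unit-sum valuations the answer was known up to polylogarithmic factors in $m$. We determine it up to absolute constants. With deterministic elicitation it is $\Theta(\frac md\log d)$ if aggregation is deterministic, and $\Theta(\frac md)$ if aggregation is randomized. With randomized elicitation it is $\Theta(\frac m{d^3}\log d)$ for $2\le d\le m^{1/3}$. In particular, the best distortion achievable with $\log m$ bits is $\Theta(m^{1/3})$. The randomized lower bound rests on a multi-scale information argument for a simultaneous-message version of set-disjointness.

## 1 Introduction

A ballot is a compressed description of a voter's preferences, and compression costs welfare. The standard measure of this cost is *distortion* [1], the worst-case factor by which the welfare of the outcome falls short of the optimum. Ranked ballots, for example, take $\Theta(m\log m)$ bits, and the best distortion they allow is $\Theta(\sqrt m)$ [2, 3].

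Mandal, Procaccia, Shah, and Woodruff [4] proposed to design the ballot together with the method of counting it, subject only to a bound on its length. Their work and its sequel by Mandal, Shah, and Woodruff [5] show that distortion $d$ costs $\tilde\Theta(m/d)$ bits per voter if the ballot format is fixed, and $\tilde\Theta(m/d^3)$ bits if it may be drawn at random.

The factors hidden in this notation matter. When $d$ is a constant, they leave open whether a constant number of bits per alternative suffices. When the ballot is as short as a plurality vote, they can exceed the entire budget. They also conceal any benefit of choosing the winner by lottery. We therefore ask:

*Up to an absolute constant, how many bits per voter does distortion $d$ require?*

### 1.1 Our Results

A voting rule $f$ has an elicitation rule and an aggregation rule, either of which may be randomized. We write $\mathrm C(f)$ for the expected number of bits in a vote, as in [4], and $\mathrm C_{\max}(f)$ for the maximum number. Section 2 gives the definitions.

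**Theorem 1 (Main theorem).** *The least communication complexity $\mathrm C(f)$ needed for distortion at most $d$ is:*

*(a) $\Theta(\frac md\log d)$ with deterministic elicitation and deterministic aggregation, for $2\le d\le m$;*

*(b) $\Theta(\frac md)$ with deterministic elicitation and randomized aggregation, for $2\le d<m$;*

*(c) $\Theta(\frac m{d^3}\log d)$ with randomized elicitation and either kind of aggregation, for $2\le d\le m^{1/3}$.*

*The same bounds hold for $\mathrm C_{\max}$. Moreover:*

*(d) with randomized elicitation, the least $\mathrm C_{\max}(f)$ is $\Theta(\log\frac md)$ for $\max\{2,m^{1/3}\}\le d\le m/2$.*

*All implied constants are absolute.*

Table 1 compares this with earlier work. In (a) and (c), both the upper and the lower bound are improved. In (b), the improvement is the upper bound.

**Table 1:** Bits per voter needed for distortion $d$.

| Elicitation | Aggregation | Earlier lower bound | Earlier upper bound | This paper |
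|---|---|---|---|---|
| deterministic | deterministic | $\Omega(\frac md)$ [5] | $O(\frac md\log(d\log m))$ [4] | $\Theta(\frac md\log d)$ |
| deterministic | randomized | $\Omega(\frac md)$ [5] | $O(\frac md\log(d\log m))$ [4] | $\Theta(\frac md)$ |
| randomized | either | $\Omega(\frac m{d^3})$ [4] | $\frac m{d^3}\operatorname{polylog} m$ [5] | $\Theta(\frac m{d^3}\log d)$ |

The theorem answers two questions posed in [4, Section 6].

- **The value of randomized aggregation.** It saves a factor of $\Theta(\log d)$ under deterministic elicitation. In the range of (c), it saves at most a constant factor under randomized elicitation.
- **Votes of $\log m$ bits.** With randomized elicitation, the optimal distortion is $\Theta(m^{1/3})$ (Corollary 1).

Part (b) also corrects one clause of [4, Theorem 4]; see Section 3.2.

### 1.2 Related Work

The closest papers are [4] and [5]. The upper bound of [5] uses streaming algorithms, whereas our rules only round and sample. From [4] we borrow the ideas of reporting approximate values for a few top alternatives, of geometric value buckets, and of restricting attention to a common random subset of alternatives.

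The lower bounds of [4, 5] come from multi-party set-disjointness, and we use the same kind of profile: sets that are disjoint except for one common element. For $t$ players sharing a blackboard, Gronemeier [6] and Jayram [7] proved an $\Omega(m/t)$ bound, building on the information-theoretic method of Bar-Yossef, Jayram, Kumar, and Sivakumar [8]. As in [8], we split information over coordinates after conditioning on auxiliary variables. The idea of gaining a logarithm by adding information across geometric scales appears in the streaming lower bound of Braverman and Zamir [9]. Our scales measure how precisely a player's set is revealed to the referee, and the scale is chosen adaptively for each player.

Related tradeoffs have been studied in other models. Kempe [10] considers bounded communication with metric preferences. Amanatidis, Filos-Ratsikas, and Voudouris [11] obtain tight bounds for rules that receive full rankings and adaptively query exact values.

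## 2 Model

We use the model of [4]. Let $[k]=\{1,\dots,k\}$, and let $\log$ and $\ln$ have bases $2$ and $e$. The set $A$ contains $m$ alternatives.

**Valuations:** Voter $i\in[n]$ has a valuation $v_i$ in the simplex $\Delta^m$, so $v_i(a)\ge0$ and $\sum_a v_i(a)=1$. The social welfare of $a$ is $\mathrm{sw}(a)=\sum_i v_i(a)$. A voter *holds* a nonempty set $S\subseteq A$ if her valuation is uniform on $S$.

**Query space:** A query $q$ maps $\Delta^m$ to a finite set of $k(q)$ responses.

**Voting rule:** The elicitation rule draws one query using public coins. Every voter answers that same query, deterministically. The aggregation rule sees the draw and the responses, and selects an alternative $\hat a$. Elicitation is deterministic if no coins are used in the draw. Aggregation is deterministic if it uses no further coins. We set

$$\mathrm C(f)=\mathbb E\log k(q),\qquad \mathrm C_{\max}(f)=\sup_q\log k(q),\qquad \mathrm{dist}(f)=\sup_{n,\,v_1,\dots,v_n}\frac{\max_a \mathrm{sw}(a)}{\mathbb E\,\mathrm{sw}(\hat a)},$$

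where $q$ ranges over the queries that $f$ may draw. Ties are broken by a fixed order on $A$.

## 3 Upper Bounds

We give one construction for each row of Table 1. All proofs, for this section and the next two, are in the supplementary material below.

### 3.1 Deterministic Elicitation, Deterministic Aggregation

Encoding each value separately by a geometric bucket costs $\log\log m$ bits per alternative. We avoid this cost by encoding the values jointly, using the fact that they sum to one.

> **Algorithm 1: TopGrid$_s$, for $s\in[m]$.**
>
> **Elicitation rule:** Voter $i$ computes $u_i(a)=\lfloor 2m\,v_i(a)\rfloor$ for each $a$. She reports the vector $z_i$ obtained by keeping the $s$ largest coordinates of $u_i$ and setting the others to zero.
>
> **Aggregation rule:** Select an alternative maximizing $\sum_i z_i(a)$.

**Theorem 2.** *TopGrid$_s$ uses at most $2s\log(5m/s)$ bits and has distortion at most $1+2m/s$. TopGrid$_m$ uses at most $3m$ bits and has distortion at most $2$.*

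### 3.2 Deterministic Elicitation, Randomized Aggregation

The logarithm in Theorem 2 reflects the cost of naming individual alternatives. A lottery lets us avoid naming them.

> **Algorithm 2: Merge$(f,k)$, for a rule $f$ on $k\le m$ alternatives.**
>
> **Elicitation rule:** Fix a partition of $A$ into $k$ nonempty blocks, each of size at most $\lceil m/k\rceil$. Each voter values a block at the sum of her values for its members, and answers the query of $f$ about the blocks.
>
> **Aggregation rule:** Let $f$ select a block, and return a uniformly random member of it.

**Theorem 3.** *Merge$(f,k)$ uses the same number of bits as $f$ and has distortion at most $\lceil m/k\rceil\cdot\mathrm{dist}(f)$.*

Taking $f=\text{TopGrid}_k$ and $k=\lfloor\frac13\log m\rfloor$ gives distortion $O(m/\log m)$ with deterministic elicitation and at most $\log m$ bits. Consequently, the $\Omega(m)$ bound stated for randomized aggregation in [4, Theorem 4] does not hold. Its proof invokes Lemma 1 of that paper's supplement, which assumes deterministic aggregation. The clause about deterministic aggregation is unaffected. By Theorem 1(b), the correct order for randomized aggregation is $m/\log m$.

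### 3.3 Randomized Elicitation, Deterministic Aggregation

To achieve distortion $O(r)$, we may ignore values below $r/m$. This leaves at most $m/r$ alternatives per voter. We sample them twice at rate $1/r$: once with coins common to everyone, and once with coins attached to the voter's rounded valuation. At most $m/r^3$ alternatives remain in expectation.

Define the *type* of a valuation $v$ to be the integer vector $u$ given by

$$u(a)=\begin{cases}0&\text{if }v(a)<r/m,\\ 1+\lfloor\log(m\,v(a)/r)\rfloor&\text{otherwise.}\end{cases}$$

There are finitely many types. Put $\mathrm{val}(0)=0$, and $\mathrm{val}(k)=2^{k-1}r/m$ for $k\ge1$.

> **Algorithm 3: DoubleSample$_r$, for $2\le r\le m^{1/3}$.**
>
> **Elicitation rule:** Let $s=\lceil4m/r^3\rceil$. Choose one of three modes uniformly at random.
>
> - *Blind.* Draw a uniformly random alternative and ask nothing.
> - *Favorite.* A voter of type $u$ reports the vector obtained by keeping one largest coordinate of $u$ and setting the others to zero.
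> - *Sample.* Draw a set $S\subseteq A$ and, for every possible type $u$, a set $T_u\subseteq A$. Each alternative enters each set independently with probability $1/r$. A voter of type $u$ forms $z=u\cdot\mathbf 1_{S\cap T_u}$. She reports $z$ if $\|z\|_1-\|z\|_\infty\le s$, and the zero vector otherwise.
>
> **Aggregation rule:** In the blind mode, return the drawn alternative. Otherwise, given reports $z_1,\dots,z_n$, return an alternative maximizing $\sum_i\mathrm{val}(z_i(a))$.

The sets $T_u$ are part of the public query. Thus all voters answer the same question, and none uses private randomness.

**Theorem 4.** *DoubleSample$_r$ has $\mathrm C_{\max}=O(\frac m{r^3}\log r)$ and distortion at most $384r$.*

## 4 Direct Lower Bounds for Deterministic Elicitation

A fully deterministic rule with finite distortion can select an alternative only if some vote proves that its welfare is positive. We show that a typical vote must provide such a proof for $\Omega(m/d)$ alternatives, at a cost of $\log d$ bits each.

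**Theorem 5.** *Let $2\le d\le m$. If $f$ has deterministic elicitation, deterministic aggregation, and distortion at most $d$, then $\mathrm C(f)\ge\frac3{20}\cdot\frac md\log d$.*

The order of the next bound is due to [5]. We include a short direct proof so that Theorem 1 is self-contained over its whole range.

**Theorem 6.** *Let $2\le d<m$. If $f$ has deterministic elicitation and distortion at most $d$, then $\mathrm C(f)\ge m/(96d)$, even if its aggregation is randomized.*

## 5 Lower Bounds Through Multi-Party Communication Complexity

### 5.1 Setup

Let $\ell\ge1$ be an integer and let $t=4^\ell$. Place each alternative independently and uniformly in one of $8t$ *bins* $B_1,\dots,B_{8t}$. Independently, choose a uniformly random *planted* alternative $a$.

There are $t$ players. Player $i$ receives $B_i\cup\{a\}$ and sends the message $q(B_i\cup\{a\})$, where $q:2^A\to[K]$. A referee applies a map $\Gamma:[K]^t\to A$ to the messages, and succeeds if the result is $a$.

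### 5.2 Finding a Planted Element

**Theorem 7.** *If $m\ge t^2$, then for all $q$ and $\Gamma$ the probability of success is at most*

$$6000\,\frac{t^2\ln K}{m\ell}+\frac7t .$$

The improvement over earlier bounds comes from the factor $\ell=\frac12\log t$ in the denominator.

The proof compares the messages with those sent when nothing is planted. For each player we also reveal the union of her bin with $2^j-1$ unused bins. A small $j$ may make the planted element conspicuous, while a large $j$ uses up the supply of bins. We therefore start from a random $j$ and increase it until the message is no longer conspicuous. Each increase is charged to the information that the message carries at that scale. These charges telescope, so all $\ell$ scales together cost no more than the entropy of one message.

### 5.3 Lower Bounds on the Communication Complexity of Voting Rules

If voter $i$ holds $B_i\cup\{a\}$, then with high probability $a$ is better than every other alternative by a factor of $\Omega(t)$. When $t$ is a large enough multiple of $d$, a rule with distortion $d$ must therefore find $a$ with probability $\Omega(1/d)$.

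**Theorem 8.** *Let $2\le d\le m^{1/3}$. Every voting rule with distortion at most $d$ has $\mathrm C(f)=\Omega(\frac m{d^3}\log d)$.*

**Corollary 1.** *The optimal distortion among rules with $\mathrm C(f)\le\log m$ is $\Theta(m^{1/3})$.*

## 6 Discussion

For a hard limit on ballot length, Theorem 1 determines the required number of bits for all $2\le d\le m/2$. For expected length under randomized elicitation, it covers $d\le m^{1/3}$. Beyond that point a rule can save communication by asking a long question with small probability, and we have not determined the resulting tradeoff.

The proof of Theorem 7 uses the fact that messages are simultaneous. Does the factor $\log d$ persist when questions may depend on other voters' answers? It would also be interesting to obtain equally tight bounds for the committee selection problem of [5].

## References

[1] A. D. Procaccia and J. S. Rosenschein. The distortion of cardinal preferences in voting. *CIA*, 2006.

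[2] C. Boutilier, I. Caragiannis, S. Haber, T. Lu, A. D. Procaccia, and O. Sheffet. Optimal social choice functions: A utilitarian view. *Artificial Intelligence*, 2015.

[3] S. Ebadian, A. Kahng, D. Peters, and N. Shah. Optimized distortion and proportional fairness in voting. *EC*, 2022.

[4] D. Mandal, A. D. Procaccia, N. Shah, and D. P. Woodruff. Efficient and thrifty voting by any means necessary. *NeurIPS*, 2019.

[5] D. Mandal, N. Shah, and D. P. Woodruff. Optimal communication-distortion tradeoff in voting. *EC*, 2020.

[6] A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. *STACS*, 2009.

[7] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.

[8] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

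[9] M. Braverman and O. Zamir. Optimality of frequency moment estimation. *STOC*, 2025.

[10] D. Kempe. Communication, distortion, and randomness in metric voting. *AAAI*, 2020.

[11] G. Amanatidis, A. Filos-Ratsikas, and A. A. Voudouris. Optimal query-distortion tradeoffs for matching and voting. arXiv:2612.16854, 2026.

[12] L. Birgé and P. Massart. Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. *Bernoulli*, 1998.

[13] O. Kallenberg. Spreading and predictable sampling in exchangeable sequences and processes. *Annals of Probability*, 1988.

---

# Supplementary Material

Throughout, $a^*$ denotes an alternative of maximum welfare. Note that $\mathrm{sw}(a^*)\ge n/m$.

## A Upper Bounds

### A.1 Deterministic Elicitation

**Proof of Theorem 2.** A report is specified by $s$ coordinates and $s$ nonnegative integers with sum at most $2m$. The number of reports is therefore at most

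$$\binom ms\binom{2m+s}s\le\Big(\frac{em}s\Big)^s\Big(\frac{3em}s\Big)^s\le\Big(\frac{5m}s\Big)^{2s}.$$

For $s=m$ it is at most $\binom{3m}m\le2^{3m}$.

Since $\|u_i\|_1\ge m$, we have $\|z_i\|_1\ge s$. Every discarded coordinate of $u_i$ is at most $\|z_i\|_1/s$. Hence, for every $a$,

$$z_i(a)\le 2m\,v_i(a)\le u_i(a)+1\le z_i(a)+\frac2s\|z_i\|_1 .$$

Let $Z=\sum_i z_i$. Since $\hat a$ maximizes $Z$,

$$2m\,\mathrm{sw}(a^*)\le Z(a^*)+\frac2s\sum_aZ(a)\le\Big(1+\frac{2m}s\Big)Z(\hat a)\le\Big(1+\frac{2m}s\Big)2m\,\mathrm{sw}(\hat a).$$

When $s=m$ nothing is discarded, so

$$\mathrm{sw}(\hat a)\ge \frac{Z(a^*)}{2m}\ge\mathrm{sw}(a^*)-\frac n{2m}\ge\frac{\mathrm{sw}(a^*)}2.\qquad\square$$

**Proof of Theorem 3.** The block valuations lie in $\Delta^k$, and the block containing $a^*$ has welfare at least $\mathrm{sw}(a^*)$. The selected block thus has expected welfare at least $\mathrm{sw}(a^*)/\mathrm{dist}(f)$. In expectation, a uniform member of a block has at least a $1/\lceil m/k\rceil$ fraction of the block's welfare. $\square$

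### A.2 Randomized Elicitation

**Proof of Theorem 4.** If $v$ has type $u$, then

$$\tfrac12\big(v(a)-r/m\big)\le\mathrm{val}(u(a))\le v(a),\qquad u(a)\le\log m,\qquad \|u\|_1\le m/r. \tag{1}$$

The last inequality uses $k\le2^{k-1}$ for integers $k\ge1$.

*Communication.* A report is specified by the position and value of one largest coordinate, together with a nonnegative integer vector of sum at most $s$. There are at most $m(1+\log m)\binom{m+s}s$ reports. Since $4m/r^3\le s\le5m/r^3$, this gives $O(\log m+\frac m{r^3}\log r)$ bits. The first term is absorbed by the second, because

$$\log m=\log\frac m{r^3}+3\log r\le4\,\frac m{r^3}\log r.$$

*Distortion.* Write $x(a)=\mathrm{sw}(a)/n$ and $x^*=x(a^*)$. Define the score $\sigma(a)=\frac1n\sum_i\mathrm{val}(z_i(a))$. By (1), we always have $\sigma(a)\le x(a)$. It suffices to show that one of the three modes achieves $\mathbb E\,x(\hat a)\ge x^*/(128r)$.

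If $x^*\le2r/m$, the blind mode achieves $1/m\ge x^*/(2r)$. Assume from now on that $x^*>2r/m$. Let $w_u$ be the fraction of voters of type $u$, and put $c_u=w_u\,\mathrm{val}(u(a^*))$. By (1),

$$\sum_uc_u\ge x^*/4 .$$

Suppose some $c_u$ exceeds $x^*/(64r)$. In the favorite mode, all voters of type $u$ report the same coordinate, which receives score at least $c_u$. Hence $x(\hat a)\ge x^*/(64r)$. So assume also that

$$c_u\le x^*/(64r)\quad\text{for every }u. \tag{2}$$

Consider the sample mode. Let $\omega$ consist of all membership coins for alternatives other than $a^*$. Let $Z(\omega)$ be the largest score that results if $a^*\notin S$; this depends only on $\omega$.

The function $\|z\|_1-\|z\|_\infty=\min_b\sum_{a\ne b}z(a)$ is nondecreasing in every coordinate. So a report that is suppressed when $a^*\notin S$ is also suppressed when $a^*\in S$. It follows that, whatever the coins for $a^*$,

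$$\sigma(a)\le Z(\omega)\quad\text{for all }a\ne a^*. \tag{3}$$

Set $\tau=x^*/(16r)$.

*Case 1: $\Pr[Z\ge\tau]\ge1/4$.* With probability at least $\frac14(1-\frac1r)\ge\frac18$, we have both $Z\ge\tau$ and $a^*\notin S$. The winner then has score at least $\tau$. Thus $\mathbb E\,x(\hat a)\ge\tau/8=x^*/(128r)$.

*Case 2: $\Pr[Z\ge\tau]<1/4$.* Call a type $u$ *light* if

$$\sum_{a\in(S\cap T_u)\setminus\{a^*\}}u(a)\le s.$$

This depends only on $\omega$, and the report of a light type is never suppressed. By (1), the sum has expectation at most $m/r^3\le s/4$. So each type is light with probability at least $3/4$.

Markov's inequality, applied to the contribution of the other types, shows that $\sum_{u\text{ light}}c_u\ge x^*/8$ with probability at least $1/2$. With probability at least $1/4$, this holds together with $Z<\tau$. Fix such an $\omega$.

If $a^*\in S$, then $\sigma(a^*)$ is at least

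$$V=\sum_{u\text{ light}}c_u\mathbf 1[a^*\in T_u].$$

The summands are independent. We have $\mathbb EV\ge x^*/(8r)=2\tau$, and (2) gives $\operatorname{Var}V\le\frac{x^*}{64r}\mathbb EV$. By Chebyshev's inequality,

$$\Pr[V<\tau]\le\frac{4\operatorname{Var}V}{(\mathbb EV)^2}\le\frac12.$$

The event $a^*\in S$ is independent of $V$. When it occurs and $V\ge\tau$, inequality (3) shows that $a^*$ wins. So $a^*$ wins with probability at least $\frac14\cdot\frac1r\cdot\frac12$, and $\mathbb E\,x(\hat a)\ge x^*/(8r)$. $\square$

## B Direct Lower Bounds

We first record a bound that holds for every rule of distortion at most $d$. Let a single voter hold a uniformly random singleton. Once all coins of the rule are fixed, at most $k(q)$ alternatives can be returned. Therefore

$$\frac1d\le\mathbb E\min\Big\{1,\frac{k(q)}m\Big\}. \tag{4}$$

**Proof of Theorem 5.** Let $p=\lceil4d\rceil$ and $s=\lceil m/p\rceil$. Then $p(s-1)\le m-1$ and $s\ge m/(5d)$. Also $m/s\ge d$: either $p\ge m$ and $s=1$, or $p<m$ and $s\le2m/p$.

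For an $s$-element set $S$, let $\mathrm{core}(S)$ be the intersection of all $s$-element sets whose holders give the same response as a holder of $S$. We claim that for uniformly random $S$ and every $a$,

$$\Pr[a\notin\mathrm{core}(S)\mid a\in S]\le1/4. \tag{5}$$

Choose $p$ disjoint subsets of $A\setminus\{a\}$, each of size $s-1$, uniformly at random, and add $a$ to each. Every resulting set is uniform among the $s$-element sets containing $a$.

Suppose that in some outcome, $n>d$ of these sets have cores that omit $a$. Consider $n$ voters holding those sets. Then $\mathrm{sw}(a)=n/s$, and every other alternative has welfare at most $1/s$. So $f$ must select $a$. But each voter's set can be replaced by one that gives the same response and omits $a$. The rule then selects an alternative of welfare zero, a contradiction. Hence at most $d\le p/4$ of the sets have cores that omit $a$, and taking expectations proves (5).

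Summing (5) over $a$ gives $\mathbb E|\mathrm{core}(S)|\ge3s/4$. A response whose core has $h$ elements occurs with probability at most $(s/m)^h$, since $S$ must contain that core. Writing $H$ for the entropy of the response in bits,

$$\mathrm C(f)\ge H\ge\mathbb E|\mathrm{core}(S)|\cdot\log\frac ms\ge\frac3{20}\cdot\frac md\log d.\qquad\square$$

**Proof of Theorem 6.** Let $K$ be the number of responses and let $b=\log K$. By (4), $K\ge2$. Put $s=\lceil b\rceil+2\le4b$. If $s>m$, then $b>m/4$ and we are done. So assume $s\le m$.

Take one voter for each $s$-element set, so that $n=\binom ms$. Let $p$ be the lottery that $f$ returns. Call an $s$-element set $S$ *cheap* if $p(S)\le2s/m$. The average of $p(S)$ is $s/m$, so at least $n/2$ sets are cheap.

Call a response *rich* if at least $n/(4K)$ cheap sets give it. The other responses account for at most $n/4$ cheap sets, so at least $n/4$ voters give rich responses.

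Let $U$ be the union of the cheap sets giving a particular rich response. Then

$$\Big(\frac{|U|}m\Big)^s\ge\binom{|U|}s\Big/\binom ms\ge\frac1{4K}\ge2^{-s},$$

so $|U|\ge m/2$. By averaging, there is an alternative $a$ such that at least $n/8$ voters can switch to a cheap set containing $a$ without changing their responses. Make these switches.

The rule still returns $p$, and now $\mathrm{sw}(a)\ge n/(8s)$. The expected welfare of $p$ was $n/m$ before the switches, and each switch adds at most $2/m$. So it is now at most $3n/m$. Hence $d\ge m/(24s)\ge m/(96b)$. $\square$

## C Lower Bounds Through Multi-Party Communication Complexity

In this section, entropy, mutual information, and relative entropy $\mathrm{KL}$ use natural logarithms. Terms of the form $0/0$ are zero.

### C.1 One Information Budget for All Scales

Fix $q$ and $\Gamma$ as in Section 5.1. For $0\le j\le\ell$, let $W_j=B_1\cup\dots\cup B_{2^j}$.

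For $j\in[\ell]$, $a\in A$, and $W\subseteq A\setminus\{a\}$, let $R$ contain each element of $W$ independently with probability $2^{-j}$. Define

$$\mu_j^W=\text{the law of }q(R),\qquad \nu_{a,j}^W=\text{the law of }q(R\cup\{a\}).$$

Taking $W=W_j\setminus\{a\}$, set

$$\delta_{a,j}=\mathbb E_W\sum_{y\in[K]}\frac{\big(\nu_{a,j}^W(y)-\mu_j^W(y)\big)^2}{\nu_{a,j}^W(y)+2^j\mu_j^W(y)},\qquad \delta_a=\sum_{j=1}^\ell\delta_{a,j}.$$

We drop the indices of $\mu$ and $\nu$ when they are clear.

**Lemma 1.** $\sum_a\delta_a\le16t\ln K$.

*Proof.* Let $M_0=q(B_1)$. Given $W_{j-1}$, the message $M_0$ is independent of $W_j$. Therefore

$$\sum_{j=1}^\ell I(M_0;W_{j-1}\mid W_j)=\sum_{j=1}^\ell\big(H(M_0\mid W_j)-H(M_0\mid W_{j-1})\big)\le\ln K. \tag{6}$$

Given $W_j$, the indicators $\mathbf 1[a\in W_{j-1}]$ for $a\in W_j$ are independent fair bits. Mutual information is superadditive over independent variables, so

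$$I(M_0;W_{j-1}\mid W_j)\ge\sum_aI\big(M_0;\mathbf 1[a\in W_{j-1}]\mid W_j\big). \tag{7}$$

The event $a\in W_j$ has probability $2^j/(8t)$ and is independent of $W_j\setminus\{a\}$. Condition on $W_j=W\cup\{a\}$, where $a\notin W$. If $a\notin W_{j-1}$, then $M_0$ has law $P_0=\mu$. Otherwise it has law $P_1=(1-\eta)\mu+\eta\nu$, where $\eta=2^{1-j}$.

For $|z|\le1$ we have $(1+z)\ln(1+z)+(1-z)\ln(1-z)\ge z^2$. Apply this at each $y$ with $z=(P_1-P_0)/(P_1+P_0)$. It shows that the mutual information between the fair bit and $M_0$ is at least

$$\frac14\sum_y\frac{(P_1-P_0)^2}{P_1+P_0}=\frac14\sum_y\frac{\eta^2(\nu-\mu)^2}{\eta\nu+(2-\eta)\mu}\ge\frac\eta4\sum_y\frac{(\nu-\mu)^2}{\nu+2^j\mu}.$$

The term for $a$ in (7) is thus at least $\frac{2^j}{8t}\cdot\frac\eta4\,\delta_{a,j}=\delta_{a,j}/(16t)$. Summing and applying (6) proves the lemma. $\square$

### C.2 Choosing a Scale for One Player

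Fix $a$, and write $B'_k=B_k\setminus\{a\}$ and $W'_j=W_j\setminus\{a\}$. Let $J\in[\ell]$ be independent of the bins, with $\Pr[J=j]=\pi_j$ proportional to $8^{-j}$. Then

$$7\cdot8^{-j}\le\pi_j\le8\cdot8^{-j}.$$

We define two experiments. Each produces a *record* $(L,W'_L,Y)$ with $L\in[\ell]$ and $Y\in[K]$.

*Reference experiment.* Set $L=J$ and $Y=q(B'_1)$.

*Planted experiment.* Let $M=q(B'_1\cup\{a\})$. Call a level $j\in[\ell]$ *exposed* if

$$\nu_{a,j}^{W'_j}(M)>2^j\mu_j^{W'_j}(M).$$

Let $L$ be the first level in $\{J,\dots,\ell\}$ that is not exposed, and set $Y=M$. If there is no such level, the experiment *fails*. In that case set $L=\ell$ and draw $Y$ from $\mu_\ell^{W'_\ell}$ using fresh coins. Let $X$ be the event that level $J$ is exposed.

In both experiments, the event $\{L=j,Y=y\}$ is determined by the coins and the first $2^j$ bins. Denote its probability given $W'_j=W$ by $g_j^W(y)$ in the planted experiment, and by $h_j^W(y)$ in the reference experiment. Thus $h_j^W=\pi_j\mu_j^W$. Put

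$$\phi(x)=x\ln x-x+1\ge0,\qquad \Phi_j(W)=\sum_yh_j^W(y)\,\phi\bigg(\frac{g_j^W(y)}{h_j^W(y)}\bigg).$$

**Lemma 2.** *We have $g_j^W\le16^jh_j^W$ pointwise. Moreover,*

$$\Pr[X]\le16\delta_a,\qquad\Pr[\text{failure}]\le\frac{16\delta_a}\ell,\qquad\sum_{j=1}^\ell\mathbb E\,\Phi_j(W'_j)\le340\,\delta_a .$$

*Proof.* Given $W'_j=W$, the message $M$ has law $\nu$. If the experiment stops at level $j$ without failing, then $Y=M$ and $j$ is not exposed. These outcomes contribute at most $2^j\mu(y)$ to $g_j^W(y)$. Failure contributes at most $\mu(y)$. Hence $g_j^W\le(2^j+1)\mu\le16^j\pi_j\mu$, which is the first claim.

Let $\theta_j$ be the probability that level $j$ is exposed. Whenever $\nu(y)>2^j\mu(y)$,

$$\frac{(\nu(y)-\mu(y))^2}{\nu(y)+2^j\mu(y)}\ge\frac{(\nu(y)/2)^2}{2\nu(y)}=\frac{\nu(y)}8 .$$

So $\theta_j\le8\delta_{a,j}$. The difference $L-J$ is at most the number of exposed levels, and $j\pi_j\le1$. Therefore

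$$\mathbb E[L\mathbf 1_X]\le\sum_jj\pi_j\theta_j+\sum_j\theta_j\le16\delta_a. \tag{8}$$

This bounds $\Pr[X]$. It also bounds the failure probability, because failure implies both $X$ and $L=\ell$.

For the last claim we use a standard comparison of relative entropy with Hellinger distance (see [12]). For $\Lambda\ge1$,

$$\phi(x)\le(2+\ln\Lambda)(\sqrt x-1)^2\qquad(0\le x\le\Lambda).$$

Indeed, the function $z\mapsto\phi(z^2)$ and its derivative vanish at $1$, and its second derivative is $4+4\ln z\le4+2\ln\Lambda$ on $(0,\sqrt\Lambda]$.

Take $\Lambda=16^j$, so that $2+\ln\Lambda\le5j$. Splitting $\sqrt g-\sqrt h$ at $\sqrt{\pi_j\nu}$ gives

$$\Phi_j(W)\le5j\sum_y(\sqrt g-\sqrt h)^2\le10j\sum_y|g-\pi_j\nu|+10j\pi_j\sum_y(\sqrt\nu-\sqrt\mu)^2. \tag{9}$$

Consider the first term on the right. We have $\pi_j\nu(y)=\Pr[J=j,M=y\mid W'_j=W]$, and $(L,Y)=(J,M)$ outside $X$. Thus

$$\sum_y|g-\pi_j\nu|\le\Pr[X,\,L=j\mid W'_j=W]+\Pr[X,\,J=j\mid W'_j=W].$$

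After averaging over $W$ and summing over $j$, this term contributes at most $10\,\mathbb E[(L+J)\mathbf 1_X]$. By (8) and $J\le L$, that is at most $320\delta_a$.

For the second term,

$$(\sqrt\nu-\sqrt\mu)^2\le\frac{(\nu-\mu)^2}{\nu+\mu}\le2^j\frac{(\nu-\mu)^2}{\nu+2^j\mu}.$$

Since $j2^j\pi_j\le8j4^{-j}\le2$, this term contributes at most $20\delta_a$. $\square$

### C.3 Combining the Players

We need the following form of the predictable sampling theorem [13].

**Lemma 3.** *An exchangeable finite sequence of bins is opened from left to right. Before each bin is opened, it is marked "keep" or "skip," based on independent coins and the contents seen so far. Suppose exactly $k$ bins are always kept. Then the sequence of kept bins has the law of the first $k$ bins, and is independent of the coins.*

*Proof.* Fix the coins. Modify the procedure so that it opens the leftmost unopened bin on "keep" and the rightmost unopened bin on "skip." By exchangeability, the conditional law of the next contents given the history is the same in both procedures. The modified procedure keeps exactly the first $k$ bins. $\square$

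**Proof of Theorem 7.** Define

$$p_a=\Pr\big[\Gamma\big(q(B_1\cup\{a\}),\dots,q(B_t\cup\{a\})\big)=a\big],$$

$$\rho_a=\Pr\big[\Gamma\big(q(B_1\setminus\{a\}),\dots,q(B_t\setminus\{a\})\big)=a\big].$$

With probability $7/8$, independently of the other alternatives, $a$ lies in none of the first $t$ bins. Hence $\frac78\rho_a\le\Pr[\Gamma(q(B_1),\dots,q(B_t))=a]$, and so

$$\sum_a\rho_a\le8/7. \tag{10}$$

We now fix $a$ and bound $p_a$.

*Two processes.* Players $1,\dots,t$ consume the bins $B'_1,\dots,B'_{8t}$ from left to right. A player's *window* consists of the first $2^\ell$ bins not yet consumed. She is *active* if at most $5t$ bins have been consumed before her turn.

- An active player runs the experiment of Section C.2 on her window with fresh coins. She writes down its record and consumes the first $2^L$ bins of the window.
- An inactive player writes nothing and consumes one bin.

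At most $5t+2^\ell+t\le7t$ bins are ever consumed, so every window exists. The *transcript* is the list of records. Let $P$ be its law when the players run the planted experiment, and $Q$ its law when they run the reference experiment.

Whether a player stops at level $j$ is determined by her coins and the first $2^j$ bins of her window. Lemma 3 therefore gives two facts, valid in both processes.

1. Each player's window has the law of $(B'_1,\dots,B'_{2^\ell})$ and is independent of her coins.
2. The first bins $D_1,\dots,D_t$ of the $t$ windows have the joint law of $(B'_1,\dots,B'_t)$.

Neither fact is conditioned on the players being active.

*The processes are close.* Condition on a sequence of records after which the next player is active. These records determine the number of consumed bins and their union. The conditioning event depends only on those bins and on the earlier players' coins. So, in both processes, the remaining elements of $A\setminus\{a\}$ are placed independently and uniformly in the remaining bins.

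In particular, the union of the next $2^j$ bins has the same conditional law $\lambda_j$ in both processes. Given that this union is $W$, its elements are placed independently and uniformly in those $2^j$ bins. The next record therefore equals $(j,W,y)$ with probability $\lambda_j(W)g_j^W(y)$ under $P$, and with probability $\lambda_j(W)h_j^W(y)$ under $Q$. Both expressions sum to one, so the conditional relative entropy of this record is

$$\sum_j\sum_W\lambda_j(W)\,\Phi_j(W).$$

Average this over the earlier records under $P$. Because $\Phi_j\ge0$, dropping the restriction that the player is active can only increase the average. By Fact 1 it is then at most $\sum_j\mathbb E\,\Phi_j(W'_j)$. The chain rule and Lemma 2 yield

$$\mathrm{KL}(P\,\|\,Q)\le340\,t\delta_a. \tag{11}$$

Let $F$ be the event that the transcript has $t$ records and its messages satisfy $\Gamma(Y_1,\dots,Y_t)=a$. In the reference process, an active player $i$ has $Y_i=q(D_i)$. So Fact 2 gives $Q(F)\le\rho_a$.

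Apply the variational inequality $\mathbb E_P\psi\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^\psi$ to $\psi=\ell\,\mathbf 1_F$. Since $\ln\mathbb E_Qe^\psi\le e^\ell Q(F)$ and $e^\ell\le t$, inequality (11) gives

$$P(F)\le\frac{340\,t\delta_a}\ell+t\rho_a. \tag{12}$$

*Failure and inactivity are rare.* Consider the planted process. By Fact 1 and Lemma 2, the probability that some active player fails is at most $16t\delta_a/\ell$.

Draw the starting levels $J_1,\dots,J_t$ in advance. Let $G$ be the number of active players for whom $X$ occurs. The active players consume at most $\sum_i2^{J_i}+2^\ell G$ bins. So if some player is inactive, then $\sum_i2^{J_i}>4t$ or $2^\ell G>t$.

We have $\mathbb E\,2^J\le8/3$ and $\mathbb E\,4^J\le8$. Chebyshev's inequality bounds the probability of the first event by $8t/(4t/3)^2\le5/t$.

By Fact 1 and Lemma 2, $\mathbb EG\le16t\delta_a$. Markov's inequality bounds the probability of the second event by $16\cdot2^\ell\delta_a$. This is at most $16t\delta_a/\ell$, because $\ell2^\ell\le t$.

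*Conclusion.* If all players are active and none fails, then $Y_i=q(D_i\cup\{a\})$ for every $i$. By Fact 2 and (12),

$$p_a\le P(F)+\frac{32\,t\delta_a}\ell+\frac5t\le\frac{372\,t\delta_a}\ell+t\rho_a+\frac5t .$$

Average over $a$, and use Lemma 1, inequality (10), and $m\ge t^2$:

$$\frac1m\sum_ap_a\le\frac{372\cdot16\,t^2\ln K}{m\ell}+\frac{8t}{7m}+\frac5t\le6000\,\frac{t^2\ln K}{m\ell}+\frac7t.\qquad\square$$

### C.4 Application to Voting Rules

**Proof of Theorem 8.** Let $t=4^\ell$ be the smallest power of $4$ that is at least $24d$. Then $t<96d$ and $\ell\ge\frac12\log d$. The expected size of a bin is $\beta=m/(8t)\ge m^{2/3}/768$. So there is an absolute constant $m_0$ such that, for $m\ge m_0$,

$$m\ge t^2,\qquad\beta\ge2,\qquad2te^{-\beta/12}\le1/t .$$

Suppose first that $m<m_0$. By (4), $1/d\le\Pr[k(q)\ge2]+1/m\le\mathrm C(f)+1/m$. As $d\le m/2$, this gives $\mathrm C(f)\ge1/m_0$. That suffices, since $\frac m{d^3}\log d\le m_0$.

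Now suppose $m\ge m_0$. Draw the bins and the planted alternative $a$, and let voter $i\in[t]$ hold $B_i\cup\{a\}$. The alternative $a$ always maximizes welfare.

By the Chernoff bound, with probability at least $1-1/t$ all of $B_1,\dots,B_t$ have sizes in $[\beta/2,3\beta/2]$. In that event $\mathrm{sw}(a)\ge t/(2\beta)$, while every other alternative has welfare at most $2/\beta$. Averaging the distortion guarantee over the profile gives

$$\frac1d\le\mathbb E\,\frac{\mathrm{sw}(\hat a)}{\mathrm{sw}(a)}\le\Pr[\hat a=a]+\frac4t+\frac1t .$$

Fixing all coins of $f$ yields maps $q$ and $\Gamma$ as in Section 5.1, with $q(\emptyset)$ chosen arbitrarily. The bound of Theorem 7 is affine in $\ln K$, and $\mathbb E\ln k(q)\le\mathrm C(f)$. Averaging over the coins therefore gives

$$\frac1d\le6000\,\frac{t^2\,\mathrm C(f)}{m\ell}+\frac{12}t .$$

Since $12/t\le1/(2d)$,

$$\mathrm C(f)\ge\frac{m\ell}{12000\,d\,t^2}=\Omega\Big(\frac m{d^3}\log d\Big).\qquad\square$$

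## D The Tradeoff

**Proof of Theorem 1.** The lower bounds in (a), (b), and (c) are Theorems 5, 6, and 8. They carry over to $\mathrm C_{\max}\ge\mathrm C$. In (d), inequality (4) gives $\mathrm C_{\max}(f)\ge\log(m/d)$. It remains to prove the upper bounds for $\mathrm C_{\max}$.

(a) For $d<3$, use TopGrid$_m$. Otherwise use TopGrid$_s$ with $s=\lceil2m/(d-1)\rceil\le m$. Its distortion is at most $d$. Since $m/d\le s\le4m/d$, it uses at most $\frac{8m}d\log(5d)$ bits.

(b) Let $k=\lceil m/\lfloor d/2\rfloor\rceil\le5m/d$. Merge(TopGrid$_k$, $k$) has distortion at most $2\lfloor d/2\rfloor\le d$ and uses at most $3k$ bits.

(c) For $d<768$, use TopGrid$_m$. Otherwise use DoubleSample$_r$ with $r=\lfloor d/384\rfloor$. Both rules have deterministic aggregation.

(d) By (c) and Theorem 2, for every $k\ge2$ there is a rule $f_k$ on $k$ alternatives with $O(\log k)$ bits and distortion at most $\max\{2,k^{1/3}\}$. Take $k=\lceil(2m/d)^{3/2}\rceil\ge8$, so that $\log k=O(\log(m/d))$. If $k>m$, use $f_m$. Otherwise use Merge$(f_k,k)$, whose distortion is at most $(2m/k)k^{1/3}\le d$. The random member of each block can be drawn with the elicitation coins, which makes the aggregation deterministic. $\square$

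**Proof of Corollary 1.** For the upper bound, run $f_m$ with a sufficiently small constant probability. Otherwise ask nothing and return an arbitrary alternative. This rule has $\mathrm C\le\log m$ and distortion $O(m^{1/3})$.

For the lower bound, suppose $\mathrm C(f)\le\log m$, and let $d=\max\{2,\mathrm{dist}(f)\}$. We may assume $d\le m^{1/3}$. Theorem 8 gives

$$d^3=\Omega\Big(\frac{m\log d}{\log m}\Big).$$

In particular $d^3=\Omega(m/\log m)$, so $\log d=\Omega(\log m)$. Substituting this back gives $d=\Omega(m^{1/3})$. $\square$
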